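\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\title{\bf Two Quadrotors Suffice for Almost Global Stabilization\\ of a Cable Suspended Plate with a Frictionless Ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article considers a plate that hangs by cables from quadrotors and carries a ball, modelled as a frictionless point mass. An earlier design with three quadrotors stabilizes the ball and the attitude and height of the plate, but lets the plate drift horizontally. We stabilize the entire state at a prescribed hover, and we need only two quadrotors with distinct attachment points. The torque that two cables cannot exert is supplied by the ball. The controller is a smooth dynamic state feedback and uses no separation of timescales. It keeps the ball on the plate and keeps the contact force, tensions and thrusts positive. These properties, and exponential convergence, hold for almost every initial state of plant and controller that satisfies the constraints. We also show that any two plant states compatible with the constraints can be joined without violating them. One quadrotor cannot stabilize the hover exponentially, and no number of quadrotors can stabilize two balls that stay in contact with the plate. The model is assumed to be known exactly, the inputs have no prescribed upper bound, and collisions are not modelled.
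\end{abstract}

\section{Introduction}
A team of quadrotors can position and orient a load through cables. In \cite{lee}, the pose of a rigid load is made to track a trajectory with local exponential stability. Flexible cables are treated in \cite{goodarzi}, elastic cables in \cite{elastic}, and loads of variable inertia in \cite{variable}. Differential flatness of cable suspended rigid loads is established in \cite{sk,kotaru}. The design of \cite{lee} requires the cables to generate every force and torque on the load. This takes at least three vehicles, since two cables exert no torque about the line through their attachment points. Two vehicles can stabilize a bar, for which that rotation is ignored \cite{bar}. In \cite{tray}, a hanging tray on a ground robot carries loose objects, which are held in place by friction.

The work closest to ours is that of Nair, Banavar and Maithripala \cite{nair}, who place a freely sliding ball on a plate carried by three quadrotors. Their main theorem states that, for sufficiently fast quadrotor attitude loops, the ball position and the plate attitude and height are asymptotically stable, while the horizontal velocity is bounded. The horizontal position is not controlled and grows without bound in their simulations. The theorem specifies no region of attraction. It does not address whether the ball stays on the plate or the cables stay taut.

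For the same model, with known parameters and full state measurement, we prove the following.
\begin{itemize}
\item The whole state, including horizontal position, can be exponentially stabilized by any number $n\ge2$ of quadrotors that are not all attached at one point. Among the states of plant and controller with the ball on the plate and with positive contact force, tensions and thrusts, the region of attraction is open and has full measure. Solutions in it respect these constraints for all time (Theorem \ref{main}).
\item With a small gain, a transfer between translates of the hover keeps all forces and moments close to their hover values, uniformly in the distance travelled (Theorem \ref{main}).
\item Every state compatible with the constraints can be steered to every other such state within the constraints (Theorem \ref{steer}).
\item Exponential stabilization is impossible with one quadrotor, or with two if the ball is removed. Two balls in contact with the plate cannot be stabilized at all (Theorem \ref{limits}).
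\end{itemize}

The design rests on one observation. The ball accelerates along the normal of the plate, so the ball position and the plate attitude together move like a single quadrotor. Sliding the plate under the ball does not accelerate the ball, but it moves the point where the ball presses on the plate. This produces the missing torque. A small torque needs only a small offset, so a bounded feedback fits on a plate of any size.

Several tools are borrowed. Decoupling through the tensions comes from \cite{lee,nair}, and the use of internal forces as flat outputs from \cite{sk}. We also use saturated feedback \cite{teel}, a filtered acceleration command as in \cite{andrien}, the attitude potential of \cite{kod}, and a logarithmic variable that keeps a force positive, as in \cite{chang}. Mapping a constraint region onto the whole space is familiar from \cite{ppc}. To our knowledge, the use of the ball as an actuator for this system and the resulting theorems are new.

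Section \ref{pf} gives the model and the constraints. Section \ref{cd} constructs the controller and proves its properties. Section \ref{lim} shows what cannot be achieved, and Section \ref{ex} gives an example.

\section{Problem Formulation}\label{pf}
We largely follow the notation of \cite{nair}. The plate has mass $m_p$, positive definite inertia $J_p$, centre of mass $o_p$ and attitude $R_p\in SO(3)$. The ball has mass $m_b>0$ and position $r_b\in\R^2$ on the plate. Quadrotor $i$, for $i=1,\dots,n$, has mass $m_i$, inertia $J_i$ and attitude $R_i$. A massless inextensible cable of length $l_i$ and direction $q_i\in S^2$ joins its centre of mass to the point $x_i$ of the plate, where $e_3\cdot x_i=0$. The vector $e_3$ points upward. With $E=[e_1\ e_2]$, the inertial positions of the ball and the quadrotors are
\[
o_b=o_p+R_pEr_b,\qquad o_i=o_p+R_px_i+l_iq_i .
\]
The inputs are the thrusts $f_i\in\R$ and the moments $M_i\in\R^3$. We write $u_i=f_iR_ie_3$.

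The ball must stay in a given open, connected and simply connected set $\mathcal P\subset\R^2$ containing $0$. This may be the interior of the plate or any smaller region of this kind. Fix $\rho>0$ with $\{|r|\le\rho\}\subset\mathcal P$, and a diffeomorphism $\varphi:\mathcal P\to\R^2$. For the unit disc one can take $\varphi(r)=r/\sqrt{1-|r|^2}$, and the Riemann mapping theorem gives the general case.

\subsection{Equations of Motion}
Let $\hat ab=a\times b$, let $^\vee$ be the inverse of the hat map, and let $\dot R_p=R_p\hat\Omega_p$ and $\dot R_i=R_i\hat\Omega_i$. Denote the tensions by $T_i$ and the normal force on the ball by $m_b\lambda$. In the plate frame, the cable forces and their resultants are
\[
\nu_i=T_iR_p^Tq_i,\qquad F=\sum_i\nu_i,\qquad \tau=\sum_i x_i\times\nu_i .
\]
The model of \cite{nair}, written with its reaction forces, is
\begin{align}
\ddot o_b+ge_3&=\lambda R_pe_3 &&\{\text{Ball}\}\label{ball}\\
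m_pR_p^T(\ddot o_p+ge_3)&=F-m_b\lambda e_3 &&\{\text{Plate translation}\}\label{ptr}\\
J_p\dot\Omega_p+\Omega_p\times J_p\Omega_p&=\Gamma:=\tau-m_b\lambda\,(Er_b)\times e_3 &&\{\text{Plate rotation}\}\label{prot}\\
m_i(\ddot o_i+ge_3)&=u_i-T_iq_i &&\{\text{Quadrotor translation}\}\label{qtr}\\
J_i\dot\Omega_i+\Omega_i\times J_i\Omega_i&=M_i &&\{\text{Quadrotor rotation}\}\label{qrot}
\end{align}
The kinetic energy is positive definite. Hence the accelerations in (\ref{ball})--(\ref{qtr}), and the reactions $\lambda,T_i$, are uniquely determined smooth functions of the state and the $u_i$. The physical constraints are
\begin{equation}\label{adm}
r_b\in\mathcal P,\qquad \lambda>0,\qquad T_i>0,\qquad f_i>0\qquad(i=1,\dots,n).
\end{equation}
A smooth solution is an \emph{admissible motion} if (\ref{adm}) holds at all times. A state is \emph{admissible} if (\ref{adm}) holds there for some choice of thrusts. As in \cite{nair}, collisions involving the vehicles or cables are not modelled, and the inputs have no prescribed upper bound.

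A \emph{hover} is an equilibrium that satisfies (\ref{adm}) and has $R_p=I$ and $r_b=0$. We fix a hover, at any position $o_p^*$, and mark its values with a star. The objective is to stabilize it by admissible motions. Throughout Section \ref{cd} we assume:
\begin{center}
(H)\quad The attachment points $x_1,\dots,x_n$ are not all equal.
\end{center}

\begin{remark}\label{hov}\rm
Under (H), a hover exists exactly when $0$ lies in the affine hull of the $x_i$. Indeed, a hover has $F=(m_p+m_b)ge_3$ and $\tau=0$, which give $\sum_i(e_3\cdot\nu_i)x_i=0$ with $\sum_i e_3\cdot\nu_i>0$. Conversely, choose vertical forces with these resultants. Add generic multiples of the pairs $\pm(x_i-x_j)$ at $x_i$ and $x_j$, so that every $\nu_i$ has a nonzero horizontal part. Then $\nu_i$ and $u_i=\nu_i+m_ige_3$ are nonzero, and they define a hover.

Thus every arrangement of three non-collinear points is covered. If the $x_i$ are collinear, their line contains $0$, and we choose the axes so that it is the $e_1$ axis.
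\end{remark}

\section{Control Design}\label{cd}
We first design a feedback for the ball and plate whose input is the fourth derivative of $\nu=(\nu_1,\dots,\nu_n)$. We then show that the quadrotors realize this feedback exactly, away from a set that almost every solution avoids.

Below, $\langle v\rangle=\sqrt{1+|v|^2}$ and $\sat(v)=v/\langle v\rangle$. The letter $C$ denotes constants that may change from line to line. A set is \emph{null} if it has Lebesgue measure zero in every chart. We use the following fact several times.

\begin{itemize}
\item[(P)] Let a smooth control system have state $x$ and input $u$. Let $v=H(x,u)$ be a \emph{change of input}, meaning that $(x,u)\mapsto(x,v)$ is a diffeomorphism. For $j\ge1$, $v^{(j)}$ equals $(\partial_uH)u^{(j)}$ plus a function of $x,u,\dots,u^{(j-1)}$. Hence $(x,u,\dots,u^{(j)})\mapsto(x,v,\dots,v^{(j)})$ is a diffeomorphism for every $j$.
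\end{itemize}

\subsection{Design of Cable Forces}
The linear map $\nu\mapsto(F,\tau_2,\tau_3)$ is onto $\R^5$. For non-collinear points, even $\nu\mapsto(F,\tau)$ is onto. For collinear points $x_i=\alpha_ie_1$ we have $\tau=e_1\times\sum\alpha_i\nu_i$, and by (H) the sums $\sum\nu_i$ and $\sum\alpha_i\nu_i$ can be assigned independently. Complete this map to a linear isomorphism
\[
\nu\mapsto(F,\tau_2,\tau_3,\sigma),\qquad\sigma\in\R^{3n-5},
\]
taking $\sigma_1=\tau_1$ in the non-collinear case. In both cases $\tau_1=\ell(\sigma)$ for a linear form $\ell$ with $\ell(\sigma^*)=0$. In the collinear case $\ell=0$. By (\ref{prot}),
\begin{equation}\label{gam}
\Gamma_1=\ell(\sigma)-m_b\lambda r_{b2},\qquad \Gamma_2=\tau_2+m_b\lambda r_{b1},\qquad\Gamma_3=\tau_3 .
\end{equation}
Let $x=(o_b,\dot o_b,R_p,\Omega_p,r_b,\dot r_b)$ be the state of the ball and plate.

\begin{claim}\label{inp}
For the system (\ref{ball})--(\ref{prot}), the map $\nu\mapsto U=(\ddot r_b,\lambda,\Gamma_2,\Gamma_3,\sigma)$ is a change of input from $\R^{3n}$ onto $\R^{3n}$.
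\end{claim}
\subsubsection*{Proof of claim \ref{inp}}
Given $x$ and $U$, equations (\ref{gam}) and (\ref{prot}) determine $\Gamma$, $\tau$ and $\dot\Omega_p$. Substituting $o_p=o_b-R_pEr_b$ and (\ref{ball}) into (\ref{ptr}) gives
\begin{equation}\label{force}
F=(m_p+m_b)\lambda e_3-m_p\big(E\ddot r_b+2\hat\Omega_pE\dot r_b+\dot\Omega_p\times Er_b+\hat\Omega_p^2Er_b\big).
\end{equation}
So $\nu$ is an affine function of $U$ that depends smoothly on $x$. It suffices to show that its linear part is injective. Suppose that an increment $\delta U$ leaves $\nu$ unchanged, and put $j=(Er_b)\times e_3$. Then $\delta\sigma=0$ and $\delta\Gamma=-m_b\,\delta\lambda\,j$. The third component of (\ref{force}) yields
\[
(m_p+m_b+m_pm_b\,j^TJ_p^{-1}j)\,\delta\lambda=0 .
\]
Hence $\delta\lambda=0$ and $\delta\Gamma=0$. The other two components give $\delta\ddot r_b=0$. $\Box$

\subsection*{Partial Feedback Linearization}
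We need some standard facts about the attitude potential. With $K=\diag(1,2,3)$, let
\[
\Psi(Q)=\tfrac12\tr\big(K(I-Q)\big),\qquad \eta(Q)=\tfrac12(KQ-Q^TK)^\vee .
\]
Then $\Psi\ge0$, $|\eta|\le3$, and $\dot\Psi=\eta\cdot\omega$ when $\dot Q=Q\hat\omega$. If $\eta(Q)=0$, then $KQ$ is a symmetric square root of $K^2$ and is therefore diagonal. So the critical points are the four diagonal rotations $D$. The Hessian at $D$ is $H_D=\frac12(\tr(KD)I-KD)$. The eigenvalues of $2H_D$ are $(5,4,3)$ at $D=I$, and
\begin{equation}\label{hess}
(-5,-2,-1),\qquad(-1,-4,1),\qquad(1,2,-3)
\end{equation}
at the other three. Fix a smooth $\chi:SO(3)\to[0,1]$ that equals $1$ near $I$ and $0$ near the other critical points.

\begin{itemize}
\item {\bf Step 1}: \emph{Commanding the contact force and the attitude.} Let $0<\epsilon\le g/2$ and $B_\epsilon=\{a\in\R^3:|a|<\epsilon\}$. Introduce controller states $a_1,a_2\in B_\epsilon$. For a unit vector $v\ne-e_3$, let $S(v)$ be the rotation through the smallest angle that takes $e_3$ to $v$. Define
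\[
\lambda_c=|ge_3+a_1|,\qquad R_c=S\big((ge_3+a_1)/\lambda_c\big),\qquad Q=R_c^TR_p,
\]
\[
p=o_b-o_p^*+2\dot o_b+a_1,\qquad v=\dot o_b+a_1+a_2 ,
\]
and let
\begin{equation}\label{filter}
\dot a_1=a_2-a_1,\qquad\dot a_2=s-a_2,\qquad s=-\frac\epsilon3\chi(Q)\big(\sat(p)+2\sat(v)\big).
\end{equation}
Note that $|s|\le\epsilon$ and $g/2\le\lambda_c\le3g/2$. The angular velocity $\Omega_c=(R_c^T\dot R_c)^\vee$ is a smooth function of $(a_1,a_2)$, and $\dot\Omega_c$ is a smooth function of $(a_1,a_2,s)$. Both vanish when their arguments do, so $|\Omega_c|+|\dot\Omega_c|\le C\epsilon$.

\item {\bf Step 2}: \emph{Commanding the torque and the offset of the ball.} Put $w=Q^T\Omega_c$ and $\omega=\Omega_p-w$. Fix $0<k\le m_bg\rho/16$ and define
\begin{equation}\label{cmd}
\Gamma_c=-k\eta(Q)-k\sat(\omega)+J_pQ^T\dot\Omega_c+w\times J_pw,\qquad
r_c=\Big(0,\,-\frac{\Gamma_{c1}}{m_b\lambda_c}\Big).
\end{equation}
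By (\ref{gam}), $r_c$ is an offset at which the ball exerts the torque $\Gamma_{c1}$ about $e_1$. We have $|\Gamma_c|\le4k+C\epsilon$. From now on $\epsilon$ is so small that this is at most $m_bg\rho/2$. Then $|r_c|\le\rho$ at every state, so $r_c\in\mathcal P$.

\item {\bf Step 3}: \emph{Making the errors linear.} Let $\mathcal Z$ be the manifold of points
\[
z=(x,a_1,a_2,\nu,\dot\nu,\ddot\nu,\nu^{(3)})\quad\text{with}\quad r_b\in\mathcal P,\quad\lambda(x,\nu)>0,\quad a_1,a_2\in B_\epsilon ,
\]
and take $\nu^{(4)}$ as the input. All the commands are functions of $\xi=(p,v,a_1,a_2,Q,\omega)$, and $(\xi,r_b,\dot r_b)$ are global coordinates for $(x,a_1,a_2)$. Define
\[
y=\big(\log(\lambda/\lambda_c),\ \Gamma_2-\Gamma_{c2},\ \Gamma_3-\Gamma_{c3},\ \sigma-\sigma^*\big)\in\R^{3n-2},\qquad
\tilde r=\varphi(r_b)-\varphi(r_c).
\]
By Claim \ref{inp} and (P), the variables $(\xi,r_b,\dots,r_b^{(5)},y,\dots,y^{(3)})$ are global coordinates on $\mathcal Z$, and $(r_b^{(6)},y^{(4)})$ may be used as the input. First choose $y^{(4)}$ so that
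\begin{equation}\label{lin1}
(d/dt+1)^4y=0 .
\end{equation}
By (\ref{ball}), (\ref{prot}), (\ref{gam}) and (\ref{filter}), $\dot\xi$ is a function of $(\xi,r_b,y)$ alone. With (\ref{lin1}) in force, it follows that for $1\le j\le6$
\[
\tilde r^{(j)}=D\varphi(r_b)\,r_b^{(j)}+\text{a smooth function of }(\xi,r_b,\dots,r_b^{(j-1)},y,\dots,y^{(3)}).
\]
Since $D\varphi$ is invertible, we can choose $r_b^{(6)}$ so that
\begin{equation}\label{lin2}
(d/dt+1)^6\tilde r=0 .
\end{equation}
\end{itemize}

Let $Y=(\tilde r,\dots,\tilde r^{(5)},y,\dots,y^{(3)})$. The triangular formulas of Step 3 show that $z\mapsto(\xi,Y)$ is a diffeomorphism
\[
\mathcal Z\to\R^6\times B_\epsilon^2\times SO(3)\times\R^3\times\R^{12n+4}.
\]
Using $\dot w=w\times\omega+Q^T\dot\Omega_c$, we find that the closed loop consists of (\ref{filter}) and
\begin{equation}\label{cl}
\boxed{\begin{aligned}
\dot Y&=AY,\\
\dot Q&=Q\hat\omega,\qquad J_p\dot\omega=G\omega-k\eta(Q)-k\sat(\omega)+\Delta,\\
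\dot p&=v+2d,\qquad\dot v=s+d .
\end{aligned}}
\end{equation}
Here $A$ is constant with all eigenvalues equal to $-1$, the matrix $G=\widehat{J_p\Omega_p}-\hat wJ_p-J_p\hat w$ is skew-symmetric, and
\[
d=\lambda_cR_c(e^{y_1}Q-I)e_3,\qquad
\Delta=\Gamma-\Gamma_c=\big(\ell(\sigma-\sigma^*)-m_b(\lambda r_{b2}-\lambda_cr_{c2}),\ y_2,\ y_3\big).
\]
We have $\lambda=\lambda_ce^{y_1}$ and $r_b=\varphi^{-1}(\varphi(r_c)+\tilde r)$, and $(\lambda_c,r_c)$ stays in a fixed compact subset of $(0,\infty)\times\mathcal P$. So on each bounded set of $Y$, uniformly in $\xi$ and $\epsilon$,
\begin{equation}\label{pert}
|\Delta|\le C|Y|,\qquad |d|\le C(|Y|+\|Q-I\|).
\end{equation}
Let $z^*$ be the hover, with $a_1=a_2=0$ and $\nu$ constant. It has $Q=I$, and all its other coordinates in $(\xi,Y)$ vanish.

\begin{thm}\label{red}
Every solution of (\ref{filter}), (\ref{cl}) exists in $\mathcal Z$ for all $t\ge0$. The equilibrium $z^*$ is exponentially stable. Every solution with $Q\to I$ converges to $z^*$, and this happens for all initial points outside a null set.
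\end{thm}

The proof uses the following form of Barbalat's lemma.

\begin{claim}\label{barb}
Let $W\ge0$ and $b$ be $C^1$ functions on $[t_0,\infty)$, with $b$ vector valued. Suppose that
\[
|b|^2\le CW,\qquad\dot W\le-c|b|^2/\langle b\rangle+(1+W)\delta(t),
\]
where $c>0$ and $\delta\ge0$ is integrable. Then $W$ is bounded. If also $\dot b$ is bounded, then $b\to0$. If in addition $\dot b-h\to0$ for a uniformly continuous function $h$, then $h\to0$.
\end{claim}
\subsubsection*{Proof of claim \ref{barb}}
Gronwall's inequality bounds $W$ and hence $b$. Integration then gives $\int|b|^2<\infty$, so $b\to0$ by Barbalat's lemma \cite{khalil}. Under the last hypothesis, $\int_t^{t+a}h\to0$ for every $a>0$. Uniform continuity now forces $h\to0$. $\Box$

\subsubsection*{Proof of theorem \ref{red}}
\emph{Existence.} We have $|Y(t)|\le C|Y(0)|e^{-t/2}$, so $\Delta$ decays exponentially. The function $W=\frac12\omega^TJ_p\omega+k\Psi(Q)$ satisfies
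\begin{equation}\label{en}
\dot W=-k|\omega|^2/\langle\omega\rangle+\omega\cdot\Delta ,
\end{equation}
so $\omega$ is bounded. Since $s$ and $d$ are bounded, $p$ and $v$ are bounded on bounded intervals. Finally, (\ref{filter}) gives $|a_j(t)|\le\epsilon-e^{-t}(\epsilon-|a_j(0)|)$, first for $j=2$ and then for $j=1$. Thus the solution stays in a compact subset of $\mathcal Z$ on each bounded interval, and it exists for all $t\ge0$.

\emph{Local stability.} By (\ref{pert}), the linearization at $z^*$ is block triangular in the order $Y$, $(Q,\omega)$, $(p,v)$, $a_2$, $a_1$. The blocks for $Y,a_2,a_1$ are Hurwitz. The other two are
\[
J_p\ddot\vartheta+k\dot\vartheta+kH_I\vartheta=0,\qquad\ddot p+\tfrac{2\epsilon}3\dot p+\tfrac\epsilon3p=0,
\]
where $Q=\exp\hat\vartheta$. These are Hurwitz too.

\emph{Convergence of the attitude.} Apply Claim \ref{barb} to (\ref{en}) with $b=\omega$ and $h=-kJ_p^{-1}\eta(Q)$. The hypotheses hold because $\omega$, $G$ and $\dot\eta$ are bounded and $\Delta\to0$. We obtain $\omega\to0$ and $\eta(Q)\to0$. Hence $Q$ converges to one of the four critical points $D$.

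\emph{The case $D=I$.} On a small neighbourhood $\mathcal U$ of $(Q,\omega)=(I,0)$, we have $\chi=1$, the function $\Psi$ is comparable to $|\eta|^2$ and to $\|Q-I\|^2$, the matrix $G$ is bounded, and $|\dot\eta|\le C|\omega|$. There $W_\kappa=W+\kappa\,\eta\cdot J_p\omega$, with $0<\kappa\le1$, satisfies
\[
\dot W_\kappa\le-(k/2-C\kappa)|\omega|^2-\kappa k|\eta|^2+C\kappa|\eta||\omega|+C(|\eta|+|\omega|)|\Delta| .
\]
For small $\kappa$, the function $W_\kappa$ is comparable to $\|Q-I\|^2+|\omega|^2$, and Young's inequality gives
\begin{equation}\label{iss}
\dot W_\kappa\le-\gamma W_\kappa+C|\Delta|^2\quad\text{on }\mathcal U .
\end{equation}
The set $\mathcal U$ and the constants $\kappa,\gamma,C>0$ do not depend on $\epsilon$. So $Q\to I$ exponentially, and $d\to0$ exponentially by (\ref{pert}).

For large $t$ we have $\chi(Q)=1$. Then $V=\frac12|v|^2+\frac\epsilon3(\langle p\rangle-1)$ satisfies
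\[
\dot V=-\tfrac{2\epsilon}3|v|^2/\langle v\rangle+\big(v+\tfrac{2\epsilon}3\sat(p)\big)\cdot d .
\]
Claim \ref{barb} with $b=v$ shows that $p$ and $v$ are bounded and that $v\to0$. Then $\dot s$ is bounded, and the same claim with $h=s$ gives $s\to0$. Hence $p\to0$, and $a_2,a_1\to0$ by (\ref{filter}). Thus $z\to z^*$.

\emph{The case $D\ne I$.} Near $Q=D$ we have $s=0$. There the variables $\zeta=(a_1,a_2,Q,\omega,Y)$ obey an autonomous system that does not involve $(p,v)$, and they converge to its equilibrium $(0,0,D,0,0)$. The linearization is block triangular, with Hurwitz blocks for $Y,a_2,a_1$ and the block
\[
J_p\ddot\vartheta+k\dot\vartheta+kH_D\vartheta=0 .
\]
The least eigenvalue of the symmetric matrix $\mu^2J_p+k\mu I+kH_D$ is negative at $\mu=0$, by (\ref{hess}), and positive for large $\mu$. So this block has a positive eigenvalue. It has no eigenvalue on the imaginary axis, because $k>0$ and $H_D$ is invertible.

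By the stable manifold theorem, $\zeta$ eventually lies in a fixed local stable manifold of positive codimension. The product of this manifold with the $(p,v)$ space is null in $\mathcal Z$. The initial point lies in the preimage of this product under the flow at some integer time. These flow maps are diffeomorphisms onto open sets, so the union of the preimages is null. $\Box$

\subsection{Design of Quadrotor Inputs}
Wherever $\nu_i\ne0$, the point $z$ determines
\begin{equation}\label{ui}
T_i=|\nu_i|,\qquad q_i=R_p\nu_i/|\nu_i|,\qquad
u_i(z)=m_i\big(\ddot o_p+\ddot R_px_i+l_i\ddot q_i+ge_3\big)+R_p\nu_i ,
\end{equation}
where derivatives are taken along (\ref{ball})--(\ref{prot}). The vector $u_i$ depends only on $(x,\nu,\dot\nu,\ddot\nu)$, so $\dot u_i$ is also a function of $z$. Let $\Sigma\subset\mathcal Z$ be the closed set on which $\nu_i=0$ or $u_i=0$ for some $i$. Note that $z^*\notin\Sigma$.

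Besides $a_1$ and $a_2$, the controller has four scalar states $f_i,\dot f_i,\beta_i,\dot\beta_i$ for each quadrotor. The variable $\beta_i$ will equal $\ddot T_i$. Let $\mathcal A$ be the open set of all states of plant and controller, with $a_1,a_2\in B_\epsilon$, that satisfy (\ref{adm}). Its projection to the plant is exactly the set of admissible states.

\begin{claim}\label{real}
The set $\mathcal A$ is diffeomorphic to the bundle
\[
\Big\{\big(z,(R_i,\Omega_{i3})_{i\le n}\big):\ z\in\mathcal Z\setminus\Sigma,\quad R_ie_3=u_i(z)/|u_i(z)|\Big\},
\]
whose fibre over $z$ is $(S^1\times\R)^n$. Any smooth prescription of $\nu^{(4)}$ and of the $\dot\Omega_{i3}$ on this bundle is realized by a smooth feedback for $(\ddot f_i,M_i,\ddot\beta_i)$.
\end{claim}
\subsubsection*{Proof of claim \ref{real}}
We make three changes of variables. First,
\begin{equation}\label{thr}
R_i^T\dot u_i=\dot f_ie_3+f_i\hat\Omega_ie_3,\qquad
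R_i^T\ddot u_i=\ddot f_ie_3+2\dot f_i\hat\Omega_ie_3+f_i\big(\dot\Omega_i\times e_3+\hat\Omega_i^2e_3\big).
\end{equation}
So the variables $(f_i,\dot f_i,R_i,\Omega_i)$ with $f_i>0$ correspond diffeomorphically to $(u_i,\dot u_i,R_i,\Omega_{i3})$ with $u_i\ne0$ and $R_ie_3=u_i/|u_i|$. By (\ref{thr}) and (\ref{qrot}), the inputs $(\ddot f_i,M_i)$ assign $(\ddot u_i,\dot\Omega_{i3})$ freely.

Second, regard (\ref{ball})--(\ref{qtr}) as a system with state $(x,(q_i,\dot q_i)_i)$ and input $u=(u_i)_i$. In local coordinates on the spheres, $u\mapsto(T_i,\ddot q_i)_i$ is a change of input. To invert it, note that the $T_i$ and $q_i$ determine the accelerations of the plate by Claim \ref{inp}, after which (\ref{qtr}) gives $u_i$. By (P), we may replace $(u,\dot u)$ by $(T_i,\dot T_i,\ddot q_i,q_i^{(3)})_i$, and $\ddot u$ assigns $(\ddot T_i,q_i^{(4)})_i$ freely. Assign $\ddot T_i=\beta_i$. The state now contains $(T_i,q_i)$ with three derivatives, and the fourth derivatives $T_i^{(4)}=\ddot\beta_i$ and $q_i^{(4)}$ are free.

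Third, $(T_i,q_i)_i\mapsto\nu$ is a change of input for (\ref{ball})--(\ref{prot}), from $((0,\infty)\times S^2)^n$ onto $(\R^3\setminus\{0\})^n$. Applying (P) once more gives the coordinate $z$ and the input $\nu^{(4)}$. The conditions $T_i>0$ and $f_i>0$ become $z\notin\Sigma$. $\Box$

\medskip
It remains to control the rotation of each quadrotor about its thrust axis. With $Q_i=R_i^{*T}R_i$, choose
\begin{equation}\label{yaw}
\dot\Omega_{i3}=-\Omega_{i3}-h_i,\qquad h_i=\tfrac12\big((Q_i)_{21}-(Q_i)_{12}\big).
\end{equation}

\subsubsection*{Procedure to obtain $f_i$ and $M_i$}
\begin{enumerate}
\item Compute $z$ from the states of the plant and the controller, as in Claim \ref{real}. This uses only the model, and no measured signal is differentiated.
\item Obtain $\nu^{(4)}$ from (\ref{lin1}) and (\ref{lin2}).
\item Differentiate the formulas (\ref{ui}) to obtain $\ddot\beta_i=T_i^{(4)}$ and $\ddot u_i$.
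\item Solve (\ref{thr}) and (\ref{yaw}) for $\ddot f_i$ and $\dot\Omega_i$, and obtain $M_i$ from (\ref{qrot}).
\end{enumerate}
Together with (\ref{filter}), this is a smooth time-invariant feedback on $\mathcal A$ with $4n+6$ states. Let $Z^*\in\mathcal A$ be the hover with $f_i=f_i^*$ and all other controller states zero.

\begin{thm}\label{main}
Consider the full model (\ref{ball})--(\ref{qrot}) with $n\ge2$ quadrotors satisfying (H), and any hover. Fix $0<k\le m_bg\rho/16$. For all sufficiently small $\epsilon>0$, the feedback above has the following properties.
\begin{enumerate}
\item[(i)] The equilibrium $Z^*$ is exponentially stable.
\item[(ii)] There is an open set $\mathcal D\subset\mathcal A$, with $\mathcal A\setminus\mathcal D$ null, from which the solution exists for all $t\ge0$ and converges exponentially to $Z^*$. Along each such solution, $r_b$ stays in a compact subset of $\mathcal P$, and $\lambda$, $T_i$ and $f_i$ are bounded away from zero. The bounds depend on the solution.
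\item[(iii)] The set $\mathcal D$ contains every state obtained from $Z^*$ by translating the whole system in space. Along these solutions, for all $t\ge0$,
\[
|r_b|+\|R_p-I\|+|\lambda-g|+\sum_i\big(|\nu_i-\nu_i^*|+|f_i-f_i^*|+\|R_i-R_i^*\|+|M_i|\big)\le C\epsilon ,
\]
where $C$ is independent of $\epsilon$ and of the translation.
\end{enumerate}
\end{thm}
\subsubsection*{Proof}
We use the coordinates of Claim \ref{real}. In them, $z$ follows (\ref{filter}), (\ref{cl}) independently of the fibre variables. Near $z^*$ write $Q_i=S(Q_ie_3)\exp(\psi_i\hat e_3)$. Then
\begin{equation}\label{pend}
\dot\psi_i=\Omega_{i3}+O(|\dot u_i|),\qquad
\dot\Omega_{i3}=-\Omega_{i3}-\sin\psi_i+O(|u_i-u_i^*|).
\end{equation}

\emph{Part (i).} There are $2^n$ equilibria over $z^*$, given by $\Omega_{i3}=0$ and $\psi_i\in\{0,\pi\}$. At each of them the linearization is block triangular. It consists of the Hurwitz block of Theorem \ref{red} and the blocks $\ddot\psi+\dot\psi\pm\psi=0$, with the minus sign where $\psi_i=\pi$. So $Z^*$ is exponentially stable, and the other equilibria are hyperbolic saddles.

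\emph{Part (ii).} We first show that almost every solution in $\mathcal Z$ avoids $\Sigma$. The set $\{\nu_i=0\}$ is a submanifold of codimension three. Where $\nu_i\ne0$, the vector $q_i$ does not depend on $\ddot\nu_i$, and (\ref{ui}) gives
\[
\frac{\partial u_i}{\partial\ddot\nu_i}=\frac{m_il_i}{T_i}(I-q_iq_i^T)R_p .
\]
This map is onto $q_i^\perp$. Hence the equation $(I-q_iq_i^T)u_i=0$ defines a submanifold of codimension two, which contains $\{u_i=0\}$. So $\Sigma$ is covered by finitely many submanifolds $N$ of codimension at least two.

Let $\Phi_t$ be the flow on $\mathcal Z$. The points whose solutions meet $N$ lie in the image of the smooth map $(t,z)\mapsto\Phi_{-t}(z)$, defined on an open subset of $\R\times N$. This domain has dimension less than $\dim\mathcal Z$, so the image is null.

By Theorem \ref{red}, for almost every $z(0)$ the solution therefore avoids $\Sigma$ and converges exponentially to $z^*$. The preimage of a null set under a bundle projection is null. So the same holds for almost every initial point of $\mathcal A$. Such a solution exists in $\mathcal A$ for all $t\ge0$, since $SO(3)$ is compact and (\ref{yaw}) keeps $\Omega_{i3}$ bounded.

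Along it, $Q_ie_3\to e_3$, and $\Omega_{i1},\Omega_{i2}\to0$ exponentially by (\ref{thr}). The nonnegative function
\[
W_i=\tfrac12\Omega_{i3}^2+1-\tfrac12\big((Q_i)_{11}+(Q_i)_{22}\big)
\]
satisfies $\dot W_i\le-\Omega_{i3}^2+C(|\Omega_{i1}|+|\Omega_{i2}|)$. Claim \ref{barb} gives $\Omega_{i3}\to0$ and $h_i\to0$. So the solution converges to one of the $2^n$ equilibria. The stable manifolds of the saddles are null.

Thus the region of attraction $\mathcal D$ of $Z^*$ in $\mathcal A$ has null complement. By (i), it is open and each solution in it converges exponentially. A forward orbit together with its limit is a compact subset of $\mathcal A$, which gives the stated bounds.

\emph{Part (iii).} To obtain estimates that are uniform in $p$, replace $p$ by $\theta=(p,1)/\langle p\rangle\in S^3$. The feedback depends on $p$ only through $\sat(p)=(\theta_1,\theta_2,\theta_3)$ and its time derivatives, and
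\[
\dot\theta=\theta_4(I-\theta\theta^T)\,(v+2d,\,0).
\]
Let $a_1,a_2$ range over a fixed small ball. Then the closed loop, and the coordinate changes of Step 3 in both directions, extend smoothly to all $\theta\in S^3$ and to $\epsilon=0$. Write $|\zeta|=|a_1|+|a_2|+\|Q-I\|+|\omega|+|Y|$.

When $\epsilon=0$, the set $|\zeta|=0$ is invariant. For every $\theta$, it corresponds to the hover carried along at the constant velocity $v$. Compactness of $S^3\times\{|v|\le2\}$ now gives two estimates.
\begin{enumerate}
\item[(a)] A translate of $Z^*$ has $v=a_1=a_2=\omega=0$, $Q=I$ and $|Y|\le C\epsilon$.
\item[(b)] If $|v|\le2$ and $\epsilon+|\zeta|$ is small, then $r_b,R_p,\lambda,\nu,u_i,\dot u_i,\ddot u_i$ are within $C(\epsilon+|\zeta|)$ of their hover values.
\end{enumerate}
Consider the solution in $\mathcal Z$ that starts from a translate. By (a), $|Y(t)|\le C\epsilon e^{-t/2}$. For small $\epsilon$, (\ref{pert}) and (\ref{iss}) show that $(Q,\omega)$ never leaves $\mathcal U$, and that $\|Q-I\|+|\omega|\le C\epsilon e^{-\gamma't}$ with $\gamma'>0$ independent of $\epsilon$. Hence $|\zeta|\le C\epsilon$ and $\int_0^\infty|d|\,dt\le C\epsilon$. For $|v|\ge1$ we have
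\[
v\cdot s\le\tfrac\epsilon3|v|\big(1-2|v|/\langle v\rangle\big)<0 ,
\]
so $|v|\le1+\int_0^\infty|d|\,dt\le2$. Thus (b) applies for all time, and the solution avoids $\Sigma$. It converges to $z^*$ by Theorem \ref{red}.

Finally, (\ref{pend}) is an $O(\epsilon)$ perturbation of a damped pendulum that starts at its exponentially stable equilibrium. A quadratic Lyapunov function for the linearization gives $|\psi_i|+|\Omega_{i3}|\le C\epsilon$ for all time. This excludes the saddles, so the limit is $Z^*$. Equations (\ref{thr}) and (\ref{yaw}) give $|\Omega_i|+|\dot\Omega_i|\le C\epsilon$, and hence $|M_i|\le C\epsilon$. $\blacksquare$

\begin{remark}\rm
Here $\epsilon$ limits the commanded acceleration of the ball. It does not separate timescales, because the cable and quadrotor dynamics are inverted exactly. Small values of $k$ and $\epsilon$ do make convergence slow, and no particular rate is claimed.
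\end{remark}

\subsection*{The exceptional states}
Theorem \ref{main} leaves out a null set. The next result shows that the system can be recovered from these states as well.

\begin{thm}\label{steer}
Assume (H) and that a hover exists. Every admissible state can be steered, by an admissible motion of arbitrarily short duration, to the plant state of a point of $\mathcal D$. Moreover, any two admissible states are joined by an admissible motion of finite duration.
\end{thm}
\subsubsection*{Proof}
We first show how to splice two nearby motions. Consider an admissible motion on a compact interval. Suppose that each attitude $R\in\{R_p,R_1,\dots,R_n\}$ stays close to a constant rotation $\bar R$, and define its heading $\psi$ by $R=\bar R\,S(\bar R^TRe_3)\exp(\psi\hat e_3)$. The $4n$ functions
\[
\mathcal F=(o_b,\ \psi_p,\ r_{b1},\ \sigma,\ \psi_1,\dots,\psi_n)
\]
are flat outputs: with finitely many derivatives, they determine the state and inputs at the same instant. Indeed, (\ref{ball}) gives $\lambda>0$ and $R_pe_3$, and $\psi_p$ then gives $R_p$. The left side of (\ref{prot}) gives $\Gamma$, and (\ref{gam}) gives
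\[
r_{b2}=\frac{\ell(\sigma)-\Gamma_1}{m_b\lambda}.
\]
Claim \ref{inp} gives $\nu$, and (\ref{ui}) gives $T_i,q_i,u_i$, hence $f_i$ and $R_ie_3$. Finally, $\psi_i$ gives $R_i$ and (\ref{qrot}) gives $M_i$.

These formulas enforce all of (\ref{ball})--(\ref{qrot}), and the conditions (\ref{adm}) are open. So they turn every smooth curve that is sufficiently $C^\infty$-close to $\mathcal F$ into an admissible motion.

Suppose now that admissible motions with outputs $\mathcal F_j$ converge in $C^\infty$ to the given one. Let $\alpha(t)$ be smooth, equal to $0$ near one end of the interval and to $1$ near the other. For large $j$, the curve $\mathcal F+\alpha(\mathcal F_j-\mathcal F)$ defines an admissible motion. It agrees with the given motion near one end and with the $j$th motion near the other.

Take any admissible state and extend it to a point $Z\in\mathcal A$. The closed loop solution from $Z$ exists on every sufficiently short interval $[0,t_0]$. Since $\mathcal D$ is dense, there are $Z_j\in\mathcal D$ with $Z_j\to Z$. Their solutions converge to that of $Z$ in $C^\infty[0,t_0]$ and remain in $\mathcal D$. Splicing proves the first assertion.

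A solution in $\mathcal D$, restricted to $[j,j+1]$ and shifted to $[0,1]$, converges in $C^\infty$ to the hover as $j\to\infty$. A second splice therefore gives an admissible motion that reaches the hover in finite time and stays there. Equations (\ref{ball})--(\ref{qrot}) and the conditions (\ref{adm}) are invariant under time reversal. So the hover can also be steered to any admissible state. Joining the two motions while both are at hover completes the proof. $\blacksquare$

\section{Limits of Stabilization}\label{lim}
The following theorem shows that the assumptions of Theorem \ref{main} are needed. Part (iii) is the topological obstruction of \cite{bhat}, applied within the admissible set.

\begin{thm}\label{limits}
\begin{enumerate}
\item[(i)] Suppose that all the $x_i$ are equal, as when $n=1$. Then no choice of inputs achieves $|\Omega_p(t)|\le C\delta e^{-\gamma t}$, with fixed $C,\gamma>0$, for all small $\delta$ and all initial states within distance $\delta$ of a hover. The same holds if the ball is removed and the $x_i$ lie on a line through the centre of mass.
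\item[(ii)] Suppose that the plate carries two or more frictionless balls. For any $n$, no inputs that keep the balls in contact with the plate can stabilize an equilibrium with the balls at distinct points.
\item[(iii)] Consider a time-invariant feedback, possibly dynamic, whose closed loop is locally Lipschitz and has an asymptotically stable equilibrium at a hover. If the initial controller state depends continuously on the initial plant state, then some admissible state is not attracted.
\end{enumerate}
\end{thm}
\subsubsection*{Proof}
(i) If all the $x_i$ are equal, the balance of torques at hover forces $x_i=0$. Then $c\cdot\Gamma\equiv0$ for $c=e_3$. Without the ball, $c\cdot\Gamma\equiv0$ for the unit vector $c$ along the line of attachment. In both cases take $\Omega_p(0)=\delta J_p^{-1}c/|J_p^{-1}c|$. Integrating (\ref{prot}) and using the assumed bound gives
\[
\frac{\delta}{|J_p^{-1}c|}=c\cdot J_p\Omega_p(0)=\int_0^\infty c\cdot(\Omega_p\times J_p\Omega_p)\,dt\le\frac{\|J_p\|C^2\delta^2}{2\gamma}.
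\]
This is false for small $\delta$.

(ii) Let $b$ be the difference of the inertial positions of two balls. It is orthogonal to $R_pe_3$, while $\ddot b$ is parallel to $R_pe_3$ by (\ref{ball}). Hence
\[
\frac{d^2}{dt^2}|b|^2=2|\dot b|^2\ge0 .
\]
An arbitrarily small perturbation of the equilibrium makes $b\cdot\dot b>0$. Then $|b|^2$ grows at least linearly for as long as the state stays near the equilibrium. So the state leaves a fixed neighbourhood of it.

(iii) At hover, replace $R_1^*$ by $R_1^*\exp(\psi\hat e_3)$ with $0\le\psi\le2\pi$. No force changes, so this is a loop of admissible states. Its $R_1$ component is not contractible in $SO(3)$. Attraction to an asymptotically stable equilibrium is uniform on compact subsets of its region of attraction. If the whole loop were attracted, the flow would deform its $R_1$ component into a small ball, which is a contradiction. $\blacksquare$

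\medskip
Theorems \ref{main} and \ref{limits} together show that a hover with one ball can be exponentially stabilized if and only if (H) holds.

\section{Example}\label{ex}
We illustrate the mechanism by a calculation, and report no numerical simulation. Take the parameters of \cite{nair}, in SI units,
\[
m_p=0.75,\qquad m_b=0.1,\qquad J_p=\diag(0.006,\ 0.008,\ 0.012),
\]
and let $g=9.81$. Attach only two cables, at opposite points of the $e_1$ axis. At the hover with vertical cables, each carries about $4.17$ N, and neither can exert a torque about $e_1$. Let $\phi$ be the roll angle. Linearizing (\ref{ball}) and (\ref{prot}) gives
\[
\ddot o_{b2}=-g\phi,\qquad\ddot\phi=-\frac{m_bg}{0.006}\,r_{b2}=-163.5\,r_{b2},
\]
and $\ddot r_{b2}$ can be assigned freely by Claim \ref{inp}. The lateral motion of the ball and plate is thus a chain of six integrators. An offset of $1$ cm gives a roll acceleration of about $1.6$ rad/s$^2$. If $\mathcal P$ contains the closed disc of radius $0.1$ m, Theorem \ref{main} applies with $k=0.006$ and all sufficiently small $\epsilon$.

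\end{document}
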